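# A Contraction Proof of Local Stability for Second-Order Newton-Based Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given for the stability theorem of Ghaffari and Oliveira on second-order Newton-based extremum seeking (SONES). One binomial identity evaluates all the demodulation averages. A contraction, found at zero perturbation amplitude, then gives existence, local uniqueness, exponential stability, and the error estimates. The map is assumed to be of class $\mathcal C^6$ and the amplitudes to be of comparable size. Counterexamples show that the original statement fails for $\mathcal C^5$ maps and for unrestricted amplitudes, and that its bias coefficient must be corrected. With these amendments, the theorem, which concerns the average system, is proved for every value of the time-scale parameter $\delta$ and with a sharper remainder. The same contraction covers the actual closed loop when $\delta$ is small relative to the sixth power of the amplitude. No averaging theorem is used.

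## I. Introduction

Since the work of Krstić and Wang [7], the local analysis of extremum seeking (ES) has usually taken three steps. First, the equilibrium of the average system is postulated as an expansion in the perturbation amplitudes, and its coefficients are found by matching powers. Next, the Jacobian at this amplitude-dependent equilibrium is expanded and shown to be Hurwitz. Finally, the averaging theorem [6] supplies a periodic solution. Ghaffari, Krstić, and Nešić [2] carry out these steps for multivariable Newton-based ES.

Mills and Krstić [9] use a Newton-based scheme to maximize higher derivatives of a scalar map. Ghaffari and Oliveira [3] introduce a multivariable counterpart, SONES, which seeks a directional inflection point. Their main result [3, Theorem 1] comes with a proof sketch consisting of the second and third steps above. The closest detailed argument is that of [2], for the first-order algorithm.

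This note replaces the three steps with one contraction. At zero amplitude, the linearized algorithm consists of decoupled damped oscillators followed by stable filters. A short Euler step of the average system therefore contracts a fixed ball for all small amplitudes. Its fixed point is the equilibrium, and the error bound of the contraction principle reduces the bias calculation to one linear equation. The period map of the closed loop is a small perturbation of the same Euler step. Thus the postulated expansion, the amplitude-dependent eigenvalue analysis, and the averaging theorem all drop out. The 28 frequency inequalities of [3] enter as a single condition, which is used once.

The ingredients have precedents. McNamee, Nili Ahmadabadi, and Krstić [8] pass to the zero-amplitude system to prove practical stability of ES. James-Kavanaugh et al. [4] use multi-index Taylor expansions to prove convergence of derivative estimates of any order. Comparing a period map with a contracting Euler step is a known route to periodic averaging, used for instance by Buică, Llibre, and Makarenkov [1]. Karafyllis and Krstić [5] obtain periodic solutions in ES from estimates on the return map. The contribution here is a complete elementary proof of the SONES theorem, with the correct bias.

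The statement in [3] cannot be proved exactly as printed. It needs $h\in\mathcal C^6$ and a restriction on the amplitude ratios, and the factor $1/2$ in its bias coefficient must be replaced by $1/4$, $1/8$, or $1/12$, depending on the indices. Each change is justified below by a counterexample.

Section II evaluates the derivative estimates. Section III states and proves the stability results. Section IV gives the counterexamples, and Section V concludes. The Appendix compares the frequency condition with that of [3].

## II. Averages of the High-Order Derivative Estimates

Let $y=h(\theta)$, $\theta\in\mathbb R^p$, be a static map. Fix an axis $m$ and a point $\theta^*$, and put $\nu(q)=h(\theta^*+q)-h(\theta^*)$.

**Assumption 1.** The map $\nu$ is $\mathcal C^6$ near $0$, $\nabla\partial_m\nu(0)=0$, and $T_m=\nabla^2\partial_m\nu(0)$ is negative definite.

The input is perturbed by
$$S(t)=[a_1\sin(\omega_1t)\ \cdots\ a_p\sin(\omega_pt)]^\top. \tag{1}$$

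**Assumption 2.** The frequencies are positive, the sinusoids have a common period $\Pi$, and
$$k\cdot\omega\ne0\quad\text{for all }k\in\mathbb Z^p\text{ with }|k|_1\in\{2,4,6\}. \tag{2}$$
For some fixed $\rho$, the amplitudes satisfy
$$0<|a|\le\rho\min_i|a_i|. \tag{3}$$

Condition (2) is equivalent to the list of conditions in [3], as the Appendix shows. Throughout, $\langle\cdot\rangle$ denotes the mean over a period. Constants in $O(\cdot)$ may depend on the map, the frequencies, $\rho$, and the primed gains of Section III. They do not depend on $a$, $\delta$, or $t$.

In multi-index notation, set $M_0=1$ and
$$M_\alpha(t)=\begin{cases}-4\,\alpha!\,a^{-\alpha}\cos(\alpha\cdot\omega\,t),&|\alpha|=2,\\ -8\,\alpha!\,a^{-\alpha}\sin(\alpha\cdot\omega\,t),&|\alpha|=3.\end{cases} \tag{4}$$
The demodulation signals of [3] are the vector $N_m$ and the matrix $P_m$ with entries $(N_m)_i=M_{e_m+e_i}$ and $(P_m)_{ij}=M_{e_m+e_i+e_j}$, where $e_i$ is the $i$th unit vector.

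**Lemma 1.** *Let Assumptions 1 and 2 hold, and put $E_\alpha(q)=\langle M_\alpha\,\nu(q+S)\rangle$. For $|\alpha|\in\{0,2,3\}$,*
$$E_\alpha=\partial^\alpha\nu+O(|a|^2),\qquad \nabla E_\alpha=\nabla\partial^\alpha\nu+O(|a|^2). \tag{5}$$
*For $|\alpha|\in\{0,2\}$,*
$$E_\alpha=\partial^\alpha\nu+\sum_{j=1}^p\frac{a_j^2}{4(\alpha_j+1)}\,\partial_j^2\partial^\alpha\nu+O(|a|^4). \tag{6}$$
*These estimates hold for small $|a|$, uniformly for $q$ near $0$.*

*Proof.* The claim is that, for $|\alpha|+|\beta|\le7$,
$$\frac{\langle M_\alpha S^\beta\rangle}{\beta!}=\begin{cases}\dfrac{\alpha!}{\gamma!\,(\alpha+\gamma)!}\Big(\dfrac a2\Big)^{2\gamma},&\beta=\alpha+2\gamma,\ \gamma\in\mathbb Z_{\ge0}^p,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{7}$$
If $|\alpha|+|\beta|$ is odd, then $M_\alpha S^\beta$ is odd in $t$ and both sides vanish. Otherwise, put $z_j=-\mathrm ie^{\mathrm i\omega_jt}$. Then $S_j=\frac{a_j}2(z_j+z_j^{-1})$ and $M_\alpha=\alpha!\,(a/2)^{-\alpha}\operatorname{Re}z^{-\alpha}$, so
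$$M_\alpha S^\beta=\alpha!\Big(\frac a2\Big)^{\beta-\alpha}\operatorname{Re}\Big[z^{-\alpha}\prod_{j}(z_j+z_j^{-1})^{\beta_j}\Big].$$
Every monomial $z^k$ in the bracket has $|k|_1\in\{0,2,4,6\}$. By (2), only the constant term contributes to the mean. This term is $\binom\beta\gamma$ if $\beta=\alpha+2\gamma$ and zero otherwise, which proves (7).

Now expand $\nu(q+S)$ and $\nabla\nu(q+S)$ in powers of $S$ through degree $|\alpha|+1\le4$. By (7), only $\gamma=0$ contributes. By (3), $M_\alpha=O(|a|^{-|\alpha|})$, so the Taylor remainder contributes $O(|a|^2)$. This gives (5). For $|\alpha|\le2$, expand $\nu(q+S)$ through degree $|\alpha|+3\le5$. The terms $\gamma=e_j$ now also appear, and the remainder contributes $O(|a|^4)$. This gives (6). ∎

## III. Stability of Second-Order Newton-Based ES

Let $K'$ be a positive diagonal matrix, and let $\omega_l',\omega_r',\omega_h'>0$. The state is $x=(q,\hat H,\Lambda,\hat T,\tilde\eta)$, where $q,\hat H\in\mathbb R^p$, $\Lambda,\hat T\in\mathbb R^{p\times p}$, and $\tilde\eta\in\mathbb R$. In the notation of [3], $q=\tilde\theta$, $\hat H=\hat H_m$, $\Lambda=\tilde\Lambda_m+T_m^{-1}$, and $\hat T=\tilde T_m+T_m$. The SONES closed loop is
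$$\dot x=\delta F_a(t,x),\qquad F_a=\begin{bmatrix}-K'\Lambda\hat H\\ \omega_l'\big((\nu(q+S)-\tilde\eta)N_m-\hat H\big)\\ \omega_r'\Lambda(I-\hat T\Lambda)\\ \omega_l'\big((\nu(q+S)-\tilde\eta)P_m-\hat T\big)\\ \omega_h'\big(\nu(q+S)-\tilde\eta\big)\end{bmatrix}. \tag{8}$$
Since $\langle N_m\rangle=0$ and $\langle P_m\rangle=0$, its average is
$$\dot x=\delta f_a(x),\qquad f_a=\begin{bmatrix}-K'\Lambda\hat H\\ \omega_l'\big(\mathcal H_a(q)-\hat H\big)\\ \omega_r'\Lambda(I-\hat T\Lambda)\\ \omega_l'\big(\mathcal T_a(q)-\hat T\big)\\ \omega_h'\big(\mathcal Y_a(q)-\tilde\eta\big)\end{bmatrix}, \tag{9}$$
where $\mathcal H_a=\langle N_m\nu(q+S)\rangle$, $\mathcal T_a=\langle P_m\nu(q+S)\rangle$, and $\mathcal Y_a=\langle\nu(q+S)\rangle$. Evident misprints in [3] have been corrected here: $H_m^{-1}$ for $T_m^{-1}$, a sign in the averaged Riccati row, and doubled primes.

Define vectors $d_j,c_j\in\mathbb R^p$ by
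$$(d_j)_i=\frac{\partial_i\partial_m\partial_j^2\nu(0)}{4\,(1+[j=i]+[j=m])},\qquad c_j=-T_m^{-1}d_j, \tag{10}$$
where a bracket equals $1$ if the equality inside it holds and $0$ otherwise. Let $x^0=(0,0,T_m^{-1},T_m,0)$.

**Theorem 1.** *Under Assumptions 1 and 2, there are a neighborhood $B$ of $x^0$ and a number $\bar a>0$ with the following property. For all $|a|<\bar a$ and all $\delta>0$, system (9) has exactly one periodic solution in $B$. This solution is an exponentially stable equilibrium $x^{\mathrm e}$, independent of $\delta$, and*
$$q^{\mathrm e}=\sum_jc_ja_j^2+O(|a|^4), \tag{11}$$
$$\hat H^{\mathrm e}=0, \tag{12}$$
$$\hat T^{\mathrm e}=T_m+O(|a|^2), \tag{13}$$
$$\tilde\eta^{\mathrm e}=\nabla\nu(0)^\top\sum_jc_ja_j^2+\frac14\sum_j\partial_j^2\nu(0)\,a_j^2+O(|a|^4), \tag{14}$$
$$\hat T^{\mathrm e}\Lambda^{\mathrm e}=I. \tag{15}$$

A constant solution is $\Pi$-periodic, so (11)–(15) give the five conclusions of [3, Theorem 1], with the corrected coefficient (10). The $O(\delta)$ errors allowed there are absent, and (11) improves $|a|^3$ to $|a|^4$. Uniqueness is necessarily local, since $\partial_mh$ may have several nondegenerate maxima.

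Although [3] states its theorem for the average system, its appeal to the averaging theorem shows that the closed loop is also intended. The next result covers that reading.

**Theorem 2.** *Under Assumptions 1 and 2, and after decreasing $\bar a$ if necessary, there is $\bar\delta>0$ with the following property. For $|a|<\bar a$ and $0<\delta<\bar\delta|a|^6$, system (8) has exactly one $\Pi$-periodic solution $x^\Pi$ with $x^\Pi(0)\in B$. It is exponentially stable, and*
$$\sup_t|x^\Pi(t)-x^{\mathrm e}|=O(\delta/|a|^6). \tag{16}$$
*Hence $x^\Pi(t)$ satisfies (11)–(15) up to an additional error of this size, which is of order $\delta$ for each fixed $a$.*

Both proofs use Banach's contraction principle in the following form. Let $B$ be a closed ball with center $x^0$ and radius $r$. Let $\Psi$ be $(1-\kappa)$-Lipschitz on $B$, where $0<\kappa<1$, and suppose $\|\Psi(x^0)-x^0\|\le\kappa r$. Then $\Psi$ maps $B$ into itself and has a unique fixed point $\bar x\in B$, and
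$$\|\bar x-x\|\le\|\Psi(x)-x\|/\kappa\quad\text{for all }x\in B. \tag{17}$$

*Proof of Theorem 1.*

*Step 1: Zero amplitude.* Define $f_0$ by replacing $\mathcal H_a,\mathcal T_a,\mathcal Y_a$ in (9) with $\nabla\partial_m\nu,\ \nabla^2\partial_m\nu,\ \nu$. Then $f_0(x^0)=0$. By (5), both $f_a-f_0$ and $Df_a-Df_0$ are $O(|a|^2)$ near $x^0$. With $A=Df_0(x^0)$, the system $\dot v=Av$ reads
$$\begin{aligned}\dot v_1&=-K'T_m^{-1}v_2,\\ \dot v_2&=\omega_l'(T_mv_1-v_2),\\ \dot v_3&=-\omega_r'(v_3+T_m^{-1}v_4T_m^{-1}),\\ \dot v_4&=-\omega_l'v_4+(\text{linear in }v_1),\\ \dot v_5&=-\omega_h'v_5+(\text{linear in }v_1).\end{aligned}$$
The first two rows give the decoupled damped oscillators $\ddot v_1+\omega_l'\dot v_1+\omega_l'K'v_1=0$. So $v_1$ and $v_2$ decay exponentially, then $v_4$ and $v_5$ do, and finally $v_3$ does. Hence $A$ is Hurwitz.

*Step 2: Contraction.* Use the inner product $(u,v)=\int_0^\infty e^{At}u\cdot e^{At}v\,\mathrm dt$ and its norm $\|\cdot\|$. Then $(Av,v)=-\frac12|v|^2\le-4\mu\|v\|^2$ for some $\mu>0$. Choose a closed ball $B$ about $x^0$, of radius $r$, and a number $\bar a\le1$, so small that Lemma 1 applies on the concentric ball of radius $2r$, $\Lambda$ is invertible on $B$, and $\|Df_a-A\|\le\mu$ on $B$. Then
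$$(Df_a(x)v,v)\le-3\mu\|v\|^2,\qquad x\in B. \tag{18}$$
It follows that $\|I+sDf_a(x)\|^2\le1-6\mu s+O(s^2)$ for $s>0$. So there is $s_0\in(0,1/(2\mu))$, independent of $a$, such that
$$\|I+sDf_a(x)\|\le1-2\mu s,\qquad x\in B,\quad 0<s\le s_0. \tag{19}$$
The Euler step $\Psi(x)=x+s_0f_a(x)$ is thus a contraction, and it moves $x^0$ by $O(|a|^2)$. For small $\bar a$, (17) gives a unique zero $x^{\mathrm e}$ of $f_a$ in $B$, with $x^{\mathrm e}=x^0+O(|a|^2)$. In particular, (13) holds and $x^{\mathrm e}$ is interior to $B$.

Integrating (18) along the segment from $x^{\mathrm e}$ to $x$ gives $(f_a(x),x-x^{\mathrm e})\le-3\mu\|x-x^{\mathrm e}\|^2$. Hence solutions of (9) satisfy $\|x(t)-x^{\mathrm e}\|\le e^{-3\mu\delta t}\|x(0)-x^{\mathrm e}\|$ while they remain in $B$. This proves exponential stability and excludes any other periodic solution in $B$.

*Step 3: Bias.* Since $\Lambda^{\mathrm e}$ is invertible, the first and third rows of $f_a(x^{\mathrm e})=0$ give (12) and (15). The second and fifth rows then give
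$$\mathcal H_a(q^{\mathrm e})=0,\qquad\tilde\eta^{\mathrm e}=\mathcal Y_a(q^{\mathrm e}). \tag{20}$$
Step 2 showed that $q^{\mathrm e}=O(|a|^2)$, so (6) turns these equations into
$$0=T_mq^{\mathrm e}+\sum_jd_ja_j^2+O(|a|^4),$$
$$\tilde\eta^{\mathrm e}=\nabla\nu(0)^\top q^{\mathrm e}+\frac14\sum_j\partial_j^2\nu(0)\,a_j^2+O(|a|^4).$$
These give (11) and (14). ∎

*Proof of Theorem 2.* Put $L=|a|^{-3}\ge1$, $\varepsilon=\delta L^2<\bar\delta$, and $s=\delta\Pi$. On the ball of radius $2r$, the field $F_a$ and its first two $x$-derivatives are $O(L)$. For small $\bar\delta$, the solution of (8) starting at $\xi\in B$ therefore stays in that ball on $[0,\Pi]$, and $x(t)=\xi+O(\delta L)$ there. Its derivative $X(t)=\partial x(t)/\partial\xi$ solves $\dot X=\delta D_xF_a(t,x(t))X$ with $X(0)=I$, so $X(t)=I+O(\delta L)$ by Gronwall's inequality.

Substitute these two estimates into the right-hand sides of the equations for $x$ and $X$, and integrate over $[0,\Pi]$. Since $\delta^2L^2=O(s\varepsilon)$, the period map $\Phi(\xi)=x(\Pi)$ satisfies
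$$\Phi(\xi)=\xi+sf_a(\xi)+O(s\varepsilon),\qquad D\Phi(\xi)=I+sDf_a(\xi)+O(s\varepsilon). \tag{21}$$
For small $\bar a$ and $\bar\delta$, (19) and (21) show that $\Phi$ is $(1-\mu s)$-Lipschitz on $B$, and that $\|\Phi(x^0)-x^0\|=O(s(|a|^2+\varepsilon))\le\mu sr$. So $\Phi$ has a unique fixed point in $B$, which is the initial value of the required solution $x^\Pi$.

Since $f_a(x^{\mathrm e})=0$, (17) and (21) give $\|x^\Pi(0)-x^{\mathrm e}\|=O(\varepsilon)$. Within a period the solution moves by $O(\delta L)=O(\varepsilon)$. This proves (16) and shows that $x^\Pi$ stays interior to $B$.

Finally, $\|X(t)\|\le2$ on $[0,\Pi]$, so every solution starting in $B$ satisfies
$$\|x(t)-x^\Pi(t)\|\le2(1-\mu s)^{\lfloor t/\Pi\rfloor}\|x(0)-x^\Pi(0)\|.$$
The same bound holds from any initial time, because a time shift changes neither the mean of $F_a$ nor its bounds. Hence $x^\Pi$ is exponentially stable. ∎

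## IV. Examples

These examples explain the differences from the statement in [3]. They are not used in the proofs.

An exponentially stable periodic solution of the autonomous system (9) is constant, since its small time shifts must converge to it. If it satisfies (15), as [3] asserts, then it satisfies (20). Also, [3] allows $\delta$ to be arbitrarily small, so its $O(\delta)$ terms cannot absorb the discrepancies in the first three examples.

*1) The bias coefficient.* Take $p=1$, $\omega_1=1$, and $\nu(q)=q-q^3/6+q^4$, so that $T_1=-1$. By (7), $\mathcal H_a(q)=-q+12q^2+2a^2$. Thus $q^{\mathrm e}=2a^2+O(a^4)$, in agreement with (10). The printed formula $c_j=-\frac12T_m^{-1}\nabla\partial_m\partial_j^2\nu(0)$ gives $12a^2$ instead. The simulation in [3] is unaffected, since its map is cubic and both formulas give zero.

*2) Five derivatives are not enough.* Replace $q^4$ in Example 1 by $|q|^{11/2}$. The map is $\mathcal C^5$, and the printed estimates assert that $q^{\mathrm e}=O(|a|^3)$ and $\tilde\eta^{\mathrm e}=O(|a|^4)$. For $q=O(|a|^3)$, however,
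$$\mathcal H_a(q)=-q+b|a|^{7/2}+O(|a|^{11/2}),\qquad\mathcal Y_a(q)=q+O(|a|^5),$$
where $b=8\langle(2\sin^2t-1)|\sin t|^{11/2}\rangle$. This constant is positive, because both factors increase with $|\sin t|$ and the first has mean zero. By (20), $\tilde\eta^{\mathrm e}\sim b|a|^{7/2}$, a contradiction.

*3) The amplitude ratios must be restricted.* Take $p=2$, $m=1$, and $\omega=(4,1)$, which satisfies (2). Let $\nu(q)=-q_1^3/6-q_1q_2^2/2+q_2^8$, so that $T_1=-I$. Since $\langle\cos(8t)\sin^8t\rangle=1/256$, the first entry of $\mathcal H_a(q)$ is $-q_1-a_2^8/(32a_1^2)$. If $a_1=a_2^4$, then (20) forces $q_1^{\mathrm e}=-1/32$, however small $|a|$ is.

*4) The closed loop needs an additional error term.* No solution of (8) satisfies $\hat T\Lambda=I$ for all $t\ge0$. That identity would make $\Lambda$, and hence $\hat T$, constant and invertible. But $P_m(0)=0$, so $\dot{\hat T}(0)=-\delta\omega_l'\hat T(0)\ne0$.

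The coefficient of $\delta$ in (16) must also depend on $a$. In Example 1, (8) and (16) give
$$\lim_{\delta\to0}\frac{\hat H^\Pi(\pi)-\hat H^\Pi(0)}{\delta\,\omega_l'}=-\frac8{a^2}\int_0^\pi\big(a\sin t+O(a^2)\big)\cos(2t)\,\mathrm dt=\frac{16}{3a}+O(1).$$
The exponent $6$ in Theorem 2 is sufficient but is not claimed to be optimal.

## V. Conclusions

For $\mathcal C^6$ maps and comparable perturbation amplitudes, the SONES stability theorem, with its bias coefficient corrected, follows from one binomial identity and one contraction estimate. The only stability calculation takes place at zero amplitude, where the decay rates do not depend on the map. Since the ball and the norm are fixed before the amplitude is chosen, the same estimate gives the periodic solution of the closed loop whenever $\delta/|a|^6$ is small.

## Appendix: Equivalence of the Conditions on Probing Frequencies

Because the frequencies are positive, a relation $k\cdot\omega=0$ with $k\ne0$ equates two positive integer combinations over disjoint, nonempty sets of indices. Record it by its two lists of coefficients. For example, $(1|21)$ stands for $\omega_i=2\omega_j+\omega_l$ with $i,j,l$ distinct. Up to exchanging the two sides, (2) excludes the following types.

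- For $|k|_1=2$: $(1|1)$.
- For $|k|_1=4$: $(1|3)$, $(1|21)$, $(1|111)$, $(2|2)$, $(2|11)$, $(11|11)$.
- For $|k|_1=6$, split as $1+5$: $(1|5)$, $(1|41)$, $(1|32)$, $(1|311)$, $(1|221)$, $(1|2111)$, $(1|11111)$.
- For $|k|_1=6$, split as $2+4$: $(2|4)$, $(2|31)$, $(2|22)$, $(2|211)$, $(2|1111)$, $(11|4)$, $(11|31)$, $(11|22)$, $(11|211)$, $(11|1111)$.
- For $|k|_1=6$, split as $3+3$: $(3|3)$, $(3|21)$, $(3|111)$, $(21|21)$, $(21|111)$, $(111|111)$.

After common factors are cancelled, $(2|2)$ and $(3|3)$ repeat $(1|1)$, while $(2|4)$ and $(2|22)$ become $(1|2)$ and $(1|11)$. The resulting 28 relations are exactly those excluded in the appendix of [3].
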